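# Distributed Load Balancing on Unrelated Workers: Which Convex Objectives Are Local

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving fleets mix machines of different kinds, so the work needed for a request depends on the worker that handles it. We study fractional load balancing with such *unrelated* workers. Sizes lie within a polynomial factor of one another, the objective is symmetric, convex and non-decreasing, and approximation factors multiply the loads. For identical workers, Ahmadian, Liu, Peng and Zadimoghaddam showed that every such objective can be nearly optimized in polylogarithmically many distributed rounds. For unrelated workers, Bernstein, Gupta and Wang proved this for the maximum load.

We classify all these objectives by the round complexity of constant-factor approximation. Every sum $\sum_w f(L_w)$ with $f$ convex and non-decreasing has a $(1+\epsilon)$-approximation in $O(\epsilon^{-2}\log^2 n\log(\epsilon^{-1}\log n))$ CONGEST rounds. Conversely, suppose an objective has an $\alpha$-approximation in at most $D/2-2$ rounds on networks of diameter at most $D$ that may contain relay nodes. Then one such sum represents it up to a factor $O(\alpha^{14})$. If it is a norm, it is within a factor $O(\alpha^{20})$ of a multiple of an $\ell_p$ norm. Finally, every objective has a $(1+\epsilon)$-approximation in $D\cdot\mathrm{poly}(\log n/\epsilon)$ rounds. The complexity of constant-factor approximation is therefore either polylogarithmic or $\tilde\Theta(D)$.

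**Keywords and phrases** Load balancing, Distributed algorithms, Locality, Symmetric norms

## 1 Introduction

A large web service spreads its queries over many machines, and operators judge the result by statistics of machine utilization. They may care about the peak, about the average of the busiest machines, or about a penalty that rises sharply past a threshold. The machines are rarely identical, and collecting the whole system's state in one place is slow. It is therefore useful to know which statistics can be optimized by local communication alone.

The standard model is a bipartite graph of sources and workers, in which each source splits its demand among its neighbors. Ahmadian, Liu, Peng and Zadimoghaddam [2] treated the case where a source has the same size on all its neighbors. They showed that *every* symmetric, convex, non-decreasing objective $\Phi$ can be nearly optimized in polylogarithmically many CONGEST rounds. In that setting one assignment is optimal for all objectives at once. This fails as soon as workers have different speeds, since the total load and the maximum load then favor different assignments. Bernstein, Gupta and Wang [4] recently gave a polylogarithmic algorithm for the maximum load on unrelated workers.

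We determine what happens for the whole class of objectives in [2]. As there, a load vector $L$ is $\alpha$-approximate if $\Phi(L)\le\Phi(\alpha L')$ for every feasible $L'$. For a norm this is the usual notion. Call $\Phi$ *$\beta$-additive* if some convex non-decreasing $f$ satisfies

$$\sum_w f(x_w)\le\sum_w f(z_w)\quad\Longrightarrow\quad\Phi(x)\le\Phi(\beta z).$$

Below, $n$, $m$ and $d$ denote the network size, the number of workers and the maximum source degree. Assignments are fractional, and sizes lie in a known range of ratio $\mathrm{poly}(n)$.

▶ **Theorem 1** (Informal). *A $\beta$-additive objective has a deterministic $(1+\epsilon)\beta$-approximation in $O(\epsilon^{-2}\log n\log d\,\log(\epsilon^{-1}\log n))$ CONGEST rounds.*

This gives a $(1+\epsilon)$-approximation for every $\ell_p$ norm, including the maximum, and for every sum of identical convex penalties, however steep. Our main result is that there are essentially no other local objectives.

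▶ **Theorem 2** (Informal). *Suppose $\Phi$ has an $\alpha$-approximation in at most $D/2-2$ rounds on networks of diameter at most $D$, which may contain relay nodes. Randomness and unbounded messages are allowed. Then $\Phi$ is $O(\alpha^{14})$-additive. If $\Phi$ is a norm, it is within a factor $O(\alpha^{20})$ of a multiple of some $\ell_p$ norm.*

The remaining objectives need about $D$ rounds, and this many suffice.

▶ **Theorem 3** (Informal). *On a connected network of diameter $D$, every symmetric, convex, non-decreasing objective has a deterministic $(1+\epsilon)$-approximation in $D\cdot\mathrm{poly}(\log n/\epsilon)$ CONGEST rounds.*

Together, the three theorems give a dichotomy.

▶ **Corollary 4.** *Let $(\Phi_m)$ be a sequence of objectives, one for each number of workers. In the model of Section 2, exactly one of the following holds.*

1. *All $\Phi_m$ are $\beta$-additive for one constant $\beta$, and a constant-factor approximation takes $O(\log n\log d\log\log n)$ rounds.*
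2. *Every constant-factor approximation needs $\Omega(D)$ rounds for infinitely many $m$, while $\tilde O(D)$ rounds give a $(1+\epsilon)$-approximation for every fixed $\epsilon$.*

Natural tail statistics fall in the second case. For the sum of the $\lceil\sqrt m\rceil$ largest loads, the best ratio of a local algorithm is $\Theta(m^{1/4})$ (Corollary 21). On identical workers it is $1+\epsilon$.

Theorem 2 loses a polynomial factor, so it does not characterize the objectives that have local $(1+\epsilon)$-approximations. We also leave indivisible sources open.

### 1.1 Related work

For identical workers, the algorithm of [2] takes $O(\epsilon^{-3}\log n\log^2 d)$ rounds, and $O(\epsilon^{-2}\log n\log d)$ rounds for the maximum load. It builds on proportional allocation [1]. Assadi, Bernstein and Langley [3] approximate all $\ell_p$ norms with indivisible sources.

The closest work is [4], which approximates the maximum load on unrelated workers in $\mathrm{poly}(\log n/\epsilon)$ rounds through a local solver for mixed packing and covering programs. An earlier solver [10] has a running time that grows with the diameter. The algorithm of [4] needs no bound on the ratio of sizes and also gives an integral $(2+\epsilon)$-approximation. We do not recover these two features.

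Several of our tools have precedents. Proportional rules with exponentiated sizes appear in the online algorithms of Cohen and Panigrahi [8]. Our contraction argument is of the kind used for unbalanced matrix scaling [7]. Chakrabarty and Swamy [6] control symmetric norms through logarithmically many top-$k$ sums in the centralized setting.

Theorem 2 has exact ancestors outside computer science. In consumer theory, decentralized budgeting is tied to separable preferences [12], and separability yields additive utility [9]. Bohnenblust [5] and Zippin [16] characterize $\ell_p$ spaces by the interchangeability of disjoint vectors of equal norm, and our treatment of norms follows their idea. Here we need an approximate statement, with losses independent of the dimension, for objectives that need not be homogeneous.

### 1.2 Technical Overview

In the local algorithm each worker keeps a target load and announces its marginal cost at that load as a price. Sources split their demand in proportion to a large negative power of size times price. A suitable update of the targets contracts the logarithms of the prices, and the fixed point satisfies the optimality conditions up to a factor $1+O(\epsilon)$.

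For a general objective we search over sorted load profiles, which have only $O(\log m/\epsilon)$ relevant degrees of freedom. A few runs of the local algorithm either realize a proposed profile or produce prices that refute it. The refutation depends only on the histogram of the prices and on one sum, so it is cheap to aggregate.

For the converse, consider a source that can load either of two groups of workers. A local algorithm must choose without seeing the other sources. We deduce that comparisons between load vectors survive concatenation, up to a factor $O(\alpha)$ in the loads. This principle cannot be applied many times in succession, because the losses multiply. Moreover, for a steep objective a constant factor in load can be worth an arbitrarily large factor in the number of workers. We first show that each sublevel set is described by a sum. We then show that different sublevel sets roughly agree on how many small loads are worth one large load. A shortest-path construction combines these exchange rates into a single function $f$ without accumulating error.

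## 2 Preliminary

The input is a bipartite graph $G=(S,W,E)$ with $m=|W|\ge2$ workers and a size $p_{s,w}>0$ on each edge. Write $N_s$ and $N_w$ for neighborhoods. Every source has between $1$ and $d$ neighbors, where $d\ge2$. An assignment consists of numbers $x_{s,w}\ge0$ with $\sum_{w\in N_s}x_{s,w}=1$ for each source. Its load vector, given by $L_w=\sum_{s\in N_w}p_{s,w}x_{s,w}$, is called *feasible*.

An *objective* is a continuous, non-constant function $\Phi:\mathbb R_{\ge0}^m\to\mathbb R$ that is convex, symmetric and non-decreasing.

▶ **Definition 5.** *A feasible $L$ is $\alpha$-approximate if $\Phi(L)\le\Phi(\alpha L')$ for all feasible $L'$.*

▶ **Definition 6.** *$\Phi$ is $\beta$-additive if there is a convex non-decreasing $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $f(0)=0$ such that, for $F(x)=\sum_w f(x_w)$, the inequality $F(x)\le F(z)$ implies $\Phi(x)\le\Phi(\beta z)$.*

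**The model.** The communication network contains $G$ and has at most $n$ nodes, with distinct $O(\log n)$-bit identifiers. It may also contain relay nodes and links that carry no load. In a CONGEST round each link carries $O(\log n)$ bits. Local computation is unrestricted.

All sizes lie in $[\sigma,\sigma n^c]$, where $\sigma>0$ is arbitrary and $c\ge8$ is a fixed constant. The precision satisfies $n^{-O(1)}\le\epsilon\le1/2$. Each node knows $n,m,d,\sigma,\epsilon,\Phi$ and the sizes on its own edges. Each source outputs its own fractions.

**Majorization.** Let $\mathrm{Top}_k(x)$ be the sum of the $k$ largest entries of $x$, and let $x^\downarrow$ be $x$ sorted in non-increasing order. Write $x\prec z$ if $\mathrm{Top}_k(x)\le\mathrm{Top}_k(z)$ for all $k$. A *sublevel set* is a nonempty set of the form $\{x\ge0:\Phi(x)\le t\}$.

▶ **Lemma 7.** *Every objective has the following properties.*

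1. *If $x\prec z$, then $\Phi(x)\le\Phi(z)$.*
2. *If $\Phi(x)>\Phi(0)$ and $a>1$, then $\Phi(ax)>\Phi(x)$.*
3. *Sublevel sets are compact, convex, symmetric and downward closed.*
4. *$\Phi$ is $m$-additive.*

**Proof.** Item 1 is classical; see [15] or [2, Lemma 11]. Item 2 follows from convexity. Since $\Phi$ is non-constant and $x\prec\|x\|_1e_1$, the convex function $t\mapsto\Phi(te_1)$ is non-constant and tends to infinity. This gives boundedness in item 3, and the rest of that item is immediate. Finally, $\|x\|_1\le\|z\|_1$ implies $x\prec mz$, so $f(t)=t$ proves item 4. ◀

## 3 Algorithm

Set

$$q=\frac{\ln d}{\epsilon}\ge1,\qquad P=\frac3\epsilon\ln\frac{4m}\epsilon,\qquad\eta=\frac{\epsilon}{20q(1+qP)}.$$

The choice of $P$ ensures

$$e^{P\epsilon}\ge 2m(P+1)/\epsilon.\tag{1}$$

A function $\pi:\mathbb R_{>0}\to\mathbb R_{>0}$ is *regular* if it is non-decreasing and $\pi(at)\le a^P\pi(t)$ for all $a\ge1$. Such a function is continuous. It defines the convex potential $F_\pi(x)=\sum_w\int_0^{x_w}\pi(t)\,dt$.

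Algorithm 1 takes a regular $\pi$ known to all nodes. Worker $w$ maintains a target $C_w$ and a price $y_w$. Workers without neighbors in $G$ take no part, and we give them price, load and target zero. The number $T$ is fixed in Lemma 10.

**Algorithm 1** PRICED PROPORTIONAL ALLOCATION$(\pi)$

1. Set $C_w=\sigma$ for each worker.
2. For $t=0,1,\dots,T$:
   - Each worker announces a price $y_w\in\pi(\sigma)e^{\eta\mathbb Z}$ within a factor $e^\eta$ of $\pi(C_w)$.
   - Each source sets $x_{s,w}=(p_{s,w}y_w)^{-q}\big/\sum_{w'\in N_s}(p_{s,w'}y_{w'})^{-q}$. It sends $\ln x_{s,w}$, rounded to a multiple of $\eta$, to $w$.
   - Each worker computes an estimate $\tilde L_w$ within a factor $e^\eta$ of its load. It resets $C_w$ to the unique solution of $C\,\pi(C)^q=e^\epsilon\tilde L_w\,y_w^q$.
3. Return the last assignment $x$ and the last announced prices $y$.

## 4 Analysis

▶ **Theorem 8.** *If $\Phi$ is $\beta$-additive, then Algorithm 1, with a suitable $\pi$, computes a $(1+O(\epsilon))\beta$-approximate solution in $O(\epsilon^{-2}\log n\log d\,\log(\epsilon^{-1}\log n))$ CONGEST rounds. It uses only the edges of $G$.*

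We first show that sources respond nearly optimally to the prices and that the prices converge. We then reduce an arbitrary convex penalty to a regular one.

### 4.1 Basic Observations

Let $L(y)$ be the load vector produced by prices $y$, and define

$$V(y)=\sum_s\min_{w\in N_s}p_{s,w}y_w=\min_{L'\text{ feasible}}\langle y,L'\rangle.$$

▶ **Lemma 9.** $\langle y,L(y)\rangle\le e^\epsilon V(y)$.

**Proof.** Fix a source and put $a_w=p_{s,w}y_w$. By Hölder's inequality, its contribution to the left side is

$$\frac{\sum_w a_w^{1-q}}{\sum_w a_w^{-q}}\le d^{1/q}\Big(\sum_w a_w^{-q}\Big)^{-1/q}\le e^\epsilon\min_w a_w.$$

Sum over the sources. ◀

▶ **Lemma 10.** *For some $T=O(qP\log(\epsilon^{-1}\log n))$, every participating worker ends with*

$$L_w\le C_w\le e^{2\epsilon}L_w\qquad\text{and}\qquad|\ln(\pi(C_w)/y_w)|\le\epsilon/2.$$

*Throughout the execution, $|\ln(y_w/\pi(\sigma))|\le\mathrm{poly}(\log n/\epsilon)$.*

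**Proof.** The function

$$R_w(y)=L_w(y)\,y_w^q=\sum_{s\in N_w}\frac{p_{s,w}^{1-q}}{\sum_{w'\in N_s}(p_{s,w'}y_{w'})^{-q}}$$

is non-decreasing in every price and homogeneous of degree $q$. Hence

$$|\ln R_w(y)-\ln R_w(y')|\le q\,\|\ln y-\ln y'\|_\infty.$$

By regularity, if a change of $C$ moves $\ln\pi(C)$ by $\delta$, then it moves $\ln(C\pi(C)^q)$ by at least $(q+1/P)\delta$.

Let $C^t$ be the targets at the start of iteration $t$, and let $\delta_t=\max_w|\ln\pi(C_w^{t+1})-\ln\pi(C_w^t)|$. The two observations give

$$(q+1/P)\,\delta_{t+1}\le q(\delta_t+2\eta)+2\eta.$$

With $\kappa=1-1/(1+qP)$, it follows that $\delta_{t+1}\le\kappa\delta_t+4\eta$. Therefore

$$\delta_t\le\kappa^t\delta_0+\frac{\epsilon}{5q}.$$

The initial prices are equal, so the initial loads lie in $[\sigma n^{-cq}/d,\ \sigma n^{c+1}]$. Thus $\delta_0=O(\log n)$. Choose $T$ so that $\kappa^T$ times this bound is at most $\epsilon/(5q)$. At termination,

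$$|\ln(\pi(C_w)/y_w)|\le\delta_T+\eta\le\frac{\epsilon}{2q}.$$

The update equation then gives $|\ln(C_w/L_w)-\epsilon|\le\epsilon/2+\eta\le\epsilon$. The last claim holds because every $\delta_t$ is $O(\log n)$. ◀

In particular, each message is an integer of magnitude $\mathrm{poly}(\log n/\epsilon)$ and fits in $O(\log n)$ bits.

### 4.2 Regularization

A penalty may be arbitrarily steep, or may vanish on an interval. With only $m$ workers, however, steepness beyond $P$ hardly affects comparisons between load vectors.

▶ **Lemma 11.** *For every $f$ as in Definition 6 there is a regular $\pi$ such that $F_\pi(x)\le F_\pi(z)$ implies $F(x)\le F(e^{2\epsilon}z)$.*

**Proof.** Let $t_j=e^{j\epsilon}$ and $a_j=f'(t_j)$ for $j\in\mathbb Z$, where $f'$ is the right derivative. Put $Q=e^{P\epsilon}$. Choose positive numbers $b_j$ with $b_{j+1}/b_j=\min(a_{j+1}/a_j,Q)$, reading this as $Q$ when $a_j=0$. Set $\pi(t_j)=b_j$ and interpolate $\ln\pi$ linearly in $\ln t$. Then $\pi$ is regular.

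We show that $F_\pi(x)\le F_\pi(z)$ implies $F(e^{-\epsilon}x)\le F(e^\epsilon z)$. The function $t\mapsto\pi(e^\epsilon t)$ then satisfies the lemma.

Assume $x\ne0$ and let $\|x\|_\infty\in[t_k,t_{k+1})$. If $a_k=0$, then $F(e^{-\epsilon}x)=0$. Otherwise, scale $\pi$ so that $b_k=a_k$, which does not affect the hypothesis. For $j\ge k$ we have $b_j\le a_j$. For $j\le k$ we have $a_j\le b_j$, and either $b_j=a_j$ or $b_j\le a_k/Q$. Hence

$$f'(e^{-\epsilon}t)\le\pi(t)\ \text{ for }t<t_{k+1},\qquad\pi(t)\le f'(e^\epsilon t)+\frac{a_k}{Q}\mathbf 1[t<t_k]\ \text{ for all }t.$$

Integrating gives

$$F(e^{-\epsilon}x)\le e^{-\epsilon}F_\pi(x),\qquad F_\pi(z)\le F(e^\epsilon z)+mt_ka_k/Q.$$

Regularity gives $F_\pi(x)\ge t_ka_k/(P+1)$. By (1), the term $mt_ka_k/Q$ is at most $\frac\epsilon2F_\pi(x)\le(1-e^{-\epsilon})F_\pi(x)$. So the hypothesis yields $e^{-\epsilon}F_\pi(x)\le F(e^\epsilon z)$, as required. ◀

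### 4.3 Main Proof

The next lemma also covers vectors that are not feasible. We need this in Section 5.

▶ **Lemma 12.** *Let $L$ and $y$ be the loads and prices returned by Algorithm 1. Every $z\ge0$ with $\langle y,z\rangle\ge V(y)$ satisfies $F_\pi(L)\le F_\pi(e^{4\epsilon}z)$.*

**Proof.** Put $y'_w=\pi(C_w)$ for participating workers and $y'_w=0$ for the others. Lemmas 9 and 10 give

$$\langle y',C\rangle\le e^{5\epsilon/2}\langle y,L\rangle\le e^{7\epsilon/2}\langle y,z\rangle\le e^{4\epsilon}\langle y',z\rangle.$$

Since $y'$ is a subgradient of $F_\pi$ at $C$, we get $F_\pi(e^{4\epsilon}z)\ge F_\pi(C)\ge F_\pi(L)$. ◀

**Proof of Theorem 8.** Take $f$ from Definition 6 and $\pi$ from Lemma 11. For every feasible $L'$, Lemmas 12 and 11 give $F(L)\le F(e^{6\epsilon}L')$. Thus $\Phi(L)\le\Phi(\beta e^{6\epsilon}L')$. Each iteration takes two rounds, so Lemma 10 gives the running time. ◀

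## 5 An algorithm for every objective

▶ **Theorem 13.** *On a connected network of diameter $D$, a $(1+O(\epsilon))$-approximate solution for any objective can be computed deterministically in $D\cdot\mathrm{poly}(\log n/\epsilon)$ CONGEST rounds.*

**Notation.** Rescale so that $\sigma=1$. Every feasible $L$ then has $1/m\le\|L\|_\infty\le n^{c+1}$. Let $\mathbf 1_k\in\mathbb R^m$ be the indicator of the first $k$ coordinates, and set

$$\mathcal K=\{\min(m,\lfloor e^{j\epsilon}\rfloor):j\ge0\},\qquad K=|\mathcal K|,\qquad\delta=\frac{\epsilon}{2Km^2},\qquad R=2n^{c+1}.$$

A point $\zeta\in[\delta,R]^{\mathcal K}$ defines the *profile* $z(\zeta)=\sum_{k\in\mathcal K}\zeta_k\mathbf 1_k$. This is a sorted vector with entries in $[\delta,KR]$.

▶ **Lemma 14.** *Given a profile $z$ known to all nodes, in $D\cdot\mathrm{poly}(\log n/\epsilon)$ rounds the network does one of the following.*

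- *It accepts, and finds an assignment with loads $\bar L\prec e^{10\epsilon}z$.*
- *It rejects, and all nodes learn a halfspace that excludes $z$ and contains every $z'$ with $z'\ge L'^\downarrow$ for some feasible $L'$.*

**Proof.** Let $t_1,\dots,t_J$ be the powers of $e^\epsilon$ in $[\delta,e^{8\epsilon}KR]$, so $J=O(\log n/\epsilon)$. Define

$$\pi_j(t)=\min(1,(t/t_j)^P),\qquad F_j=F_{\pi_j},\qquad\hat z=e^{6\epsilon}z.$$

We apply multiplicative weights with variable steps [11] to the constraints $F_j(L)\le F_j(\hat z)$. Start with $\mu_j=1$ for all $j$, and repeat the following steps.

1. Run Algorithm 1 with the regular function $\pi=\sum_j\mu_j\pi_j/F_j(\hat z)$. Let $L,y$ be its result, and put $h_j=F_j(L)/F_j(\hat z)$.
2. Round the nonzero prices up to $\pi(1)e^{\epsilon\mathbb Z}$, obtaining $\hat y$. Aggregate and broadcast the histogram of $\hat y$, a number $\hat V\in[e^{-\epsilon}V(y),V(y)]$, and numbers $\hat h_j\in[e^{-\epsilon}h_j,h_j]$.
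3. If $\langle\hat y^\downarrow,z\rangle<\hat V$, reject with the halfspace $\langle\hat y^\downarrow,z'\rangle\ge\hat V$.
4. Otherwise put $\theta=1/\max(1,\max_j\hat h_j)$, and multiply each $\mu_j$ by $1+\epsilon\theta\hat h_j$.

Once the sum $\Theta$ of the steps $\theta$ reaches $\epsilon^{-2}\ln J$, accept and return the $\theta$-weighted average of the assignments.

*Rejection.* If $z'\ge L'^\downarrow$ with $L'$ feasible, then $\langle\hat y^\downarrow,z'\rangle\ge\langle y,L'\rangle\ge V(y)\ge\hat V$. So the halfspace is valid.

*Acceptance.* In an iteration that does not reject, some permutation of $e^{2\epsilon}z$ has inner product at least $V(y)$ with $y$. Lemma 12 gives $F_\pi(L)\le F_\pi(\hat z)$, that is, $\sum_j\mu_jh_j\le\sum_j\mu_j$. Thus $\sum_j\mu_j$ grows by a factor of at most $e^{\epsilon\theta}$.

Let $A_j$ be the sum of $\theta\hat h_j$ over the iterations so far. Since $\theta\hat h_j\le1$,

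$$(1+\epsilon)^{A_j}\le\mu_j\le Je^{\epsilon\Theta}.\tag{2}$$

At acceptance this gives $A_j\le(1+\epsilon)^2\Theta$. By convexity, $F_j(\bar L)\le e^{3\epsilon}F_j(\hat z)$ for all $j$.

Fix $k$, put $\tau=\hat z_k$, and choose $j$ with $e^\epsilon\tau\le t_j\le e^{2\epsilon}\tau$. Then

$$(t-t_j)_+\le\int_0^t\pi_j\le(t-\tau)_++\tau e^{-P\epsilon}.$$

Using (1) and $\mathrm{Top}_k(\hat z)=k\tau+\sum_w(\hat z_w-\tau)_+$, we obtain

$$\mathrm{Top}_k(\bar L)\le kt_j+F_j(\bar L)\le e^{3\epsilon}\big(\mathrm{Top}_k(\hat z)+\epsilon\tau\big)\le e^{10\epsilon}\,\mathrm{Top}_k(z).$$

*Rounds.* Each completed iteration raises $\Theta+\sum_jA_j$ by at least $1$. By (2) there are $O(\epsilon^{-2}J\log J)$ iterations.

Step 2 uses a BFS tree. By Lemma 10 the histogram has $\mathrm{poly}(\log n/\epsilon)$ bins. The other quantities are sums of non-negative terms, each known locally within a factor $e^{(P+1)\eta}\le e^{\epsilon/20}$. They can be added in floating point with relative error $\epsilon/(10n)$ per hop, using $O(\log n)$ bits. All nodes compute the same $\theta$ and $\mu$ from the broadcast values. ◀

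**Proof of Theorem 13.** Let $\Psi(\zeta)=\Phi(e^{10\epsilon}z(\zeta))$. Every node simulates the same center-of-gravity method, starting from the cube $[\delta,R]^{\mathcal K}$. At each step, apply Lemma 14 to the profile of the current centroid $\zeta$.

On rejection, intersect the current body with the returned halfspace, expressed in the coordinates $\zeta$. On acceptance, take a subgradient $g$ of $\Psi$ at $\zeta$ and keep only the points $\zeta'$ with $\langle g,\zeta'-\zeta\rangle\le0$. Stop if $g=0$ or if the volume falls below $\delta^K$. Output the assignment of the accepted point with the least $\Psi$.

By Grünbaum's theorem [13], a halfspace whose interior misses the centroid contains at most a $1-1/e$ fraction of a convex body. Hence there are $O(K\log(R/\delta))=O(\epsilon^{-1}\log^2n)$ steps.

Let $L'$ be feasible, and write $L'^\downarrow=\sum_k\ell_k\mathbf 1_k$ with $\ell_k\ge0$. Replace each $k$ by some $k'\in\mathcal K$ with $k\le k'\le e^\epsilon k$. This gives coefficients $\zeta^*$ with

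$$L'^\downarrow\le z(\zeta^*)\prec e^\epsilon L'.$$

The cube $Z=\zeta^*+[\delta,2\delta]^{\mathcal K}$ lies in the starting cube and has volume $\delta^K$. Since $2\delta Km\le\epsilon\|L'\|_\infty$, every $\zeta'\in Z$ satisfies

$$L'^\downarrow\le z(\zeta')\prec e^{2\epsilon}L'.$$

No rejection removes a point of $Z$. So some accepted $\zeta$ either removed a point of $Z$ or minimizes $\Psi$. In both cases $\Psi(\zeta)\le\Psi(\zeta')$ for some $\zeta'\in Z$. By Lemma 7 the output satisfies

$$\Phi(\bar L)\le\Psi(\zeta)\le\Psi(\zeta')\le\Phi(e^{12\epsilon}L').$$

This holds for every feasible $L'$. ◀

## 6 Tightness: local objectives are additive

▶ **Theorem 15.** *Let $\alpha\ge1$, $D\ge4$ and $n\ge mD$. Suppose a randomized algorithm with unbounded messages runs for at most $D/2-2$ rounds. Suppose it outputs an $\alpha$-approximate solution for $\Phi$ with probability at least $2/3$, for every $\sigma$ and every input on a network of diameter at most $D$. Then:*

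1. *$\Phi$ is $O(\alpha^{14})$-additive.*
2. *If $\Phi$ is a norm, there are $p\in[1,\infty]$ and $a>0$ with $a\|x\|_p\le\Phi(x)\le O(\alpha^{20})\,a\|x\|_p$ for all $x\ge0$.*

*The same conclusions hold for an algorithm with any number of rounds that communicates only along $G$ and is correct also when $G$ is disconnected. The implied constants are absolute.*

In the hard inputs each worker has at most one neighboring source. They can therefore be viewed as unit demands on workers with different speeds.

We may assume that $\alpha\le m$ and that $m$ exceeds a large absolute constant. Otherwise $m=O(\alpha)$, and the theorem follows from Lemma 7(4) and the fact that a symmetric norm is within a factor $m$ of a multiple of $\ell_1$. Put

$$\gamma=8\alpha,\qquad\lambda=\lceil8\gamma\rceil\ge64.$$

**Notation.** We pad short vectors with zeros before applying $\Phi$. Write $|u|$ for the length of $u$, $u\oplus v$ for concatenation, $u^{\oplus r}$ for $r$ copies of $u$, and $[t]_k$ for $k$ entries equal to $t$. A vector *dominates* another if it is entrywise at least as large after padding and sorting.

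### 6.1 The Exchange Lemma

▶ **Lemma 16.** *Let $B$ be a sublevel set, and let $x\ge0$ lie outside $B$. There is a positive vector $y$ such that $\langle y,x'\rangle<2\langle y,x\rangle$ for all $x'\in B$. Its entries are within a factor $m+1$ of one another, and they are equal wherever those of $x$ are equal.*

**Proof.** Take $g$ with $\langle g,x\rangle>\max_{x'\in B}\langle g,x'\rangle$. Since $B$ is downward closed, we may replace $g$ by its positive part. Since $B$ is symmetric, we may average $g$ over the permutations that fix $x$.

Let $h=\max_{x'\in B}\langle g,x'\rangle$ and $y=g+\|g\|_\infty\mathbf 1_m/m$. By symmetry, $\|g\|_\infty\|x'\|_\infty\le h$ on $B$. Thus $\langle y,x'\rangle\le2h<2\langle y,x\rangle$. ◀

The next lemma is the only place where we use the algorithm.

▶ **Lemma 17** (Exchange). *Let $r\ge1$. Let $(u_1,v_1),\dots,(u_k,v_k)$ be pairs of nonempty positive vectors whose entries are all within a factor $m^4$ of one another. Assume that $\sum_i(|u_i|+|v_i|)\le m$, and that for each $i$,*

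$$r(|u_i|+|v_i|)\le m\qquad\text{and}\qquad\Phi(u_i^{\oplus r})<\Phi(v_i^{\oplus r}).$$

*Then $u=\bigoplus_iu_i$ and $v=\bigoplus_iv_i$ satisfy $\Phi(u/\gamma)\le\Phi(\gamma v)$.*

**Proof.** Suppose not. Apply Lemma 16 to $u/\gamma$ and $B=\{\Phi\le\Phi(\gamma v)\}$. Let $y_i$ be the part of the resulting vector on the coordinates of $u_i$. Apply the lemma also to $v_i^{\oplus r}$ and $B_i=\{\Phi\le\Phi(u_i^{\oplus r})\}$. The resulting vector has the same restriction $y_i'$ to each copy of $v_i$.

*Gadgets.* Gadget $i$ has one source, with $|u_i|$ left workers and $|v_i|$ right workers. The sizes on the two sides are, respectively,

$$\frac{\langle y_i,u_i\rangle}{\alpha\,y_{i,w}}\qquad\text{and}\qquad\frac{8\langle y_i',v_i\rangle}{y'_{i,w}}.$$

Both $(u_i/\alpha,0)$ and $(0,8v_i)$ are feasible loads for the gadget. If the source sends a total fraction $\theta$ to the left, then

$$\langle y_i,L_{\rm left}\rangle=\frac\theta\alpha\langle y_i,u_i\rangle,\qquad\langle y_i',L_{\rm right}\rangle=8(1-\theta)\langle y_i',v_i\rangle.\tag{3}$$

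The sizes of all gadgets are within a factor $8\alpha m(m+1)m^4\le m^8$ of one another. So all inputs below can use the same $\sigma$ and the degree bound $d=m$.

*Networks.* Given gadgets with at most $m$ workers in total, join each source to a common hub by its own relay path of $\lfloor D/2\rfloor-1$ links. Attach the unused workers to the hub. The network has at most $mD$ nodes and diameter at most $D$. Choose identifiers and port numbers uniformly at random.

No message from the hub reaches a source in time. Hence the expected fraction $\bar\theta_i$ that gadget $i$ sends left is the same in every such network. Here we set $\theta=0$ if the source's output is invalid. For the last assertion of Theorem 15, omit the hub and the paths.

*First input.* Take $r$ copies of gadget $i$. When the algorithm succeeds, its loads lie in $B_i$. By Lemma 16 and (3), the average of $1-\theta$ over the copies is then less than $1/4$. Therefore

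$$1-\bar\theta_i<\tfrac23\cdot\tfrac14+\tfrac13=\tfrac12.$$

So $\bar\theta_i>1/2$ for every $i$.

*Second input.* Take one copy of each gadget. The load vector $8v$ is feasible, so on success the loads lie in $B$. Lemma 16 and (3) give

$$\sum_i\theta_i\langle y_i,u_i\rangle<\tfrac14\sum_i\langle y_i,u_i\rangle.$$

Taking expectations as before, a weighted average of the $\bar\theta_i$ is less than $1/2$. This is a contradiction. ◀

### 6.2 One Sublevel Set

For a sublevel set $B$ and $i\in\mathbb Z$, define

$$M_B(i)=\max\{k\le m:[\lambda^i]_k\in B\},\qquad\bar M_B(i)=\max(M_B(i),1).$$

We omit $B$ when it is clear. By majorization, for every positive integer $h$,

$$[t]_k\in B\quad\Longrightarrow\quad[t/h]_{\min(m,hk)}\in B.\tag{4}$$

We use two consequences repeatedly. If $M(i-1)<m$, then $M(i-1)\ge\lambda M(i)$. If $M(i)<m$ and $M(j)\ge1$, then $\lambda^j<m\lambda^i$.

Give an entry $t\in[\lambda^i,\lambda^{i+1})$ the *weight*

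$$\omega_B(t)=\begin{cases}0&\text{if }M(i-1)=m,\\1/M(i)&\text{otherwise,}\end{cases}$$

where $1/0=\infty$. Put $\omega_B(0)=0$ and $\omega_B(x)=\sum_w\omega_B(x_w)$.

▶ **Lemma 18.** *For every sublevel set $B$ and every $x\in\mathbb R^m_{\ge0}$:*

*(a) If $\omega_B(x)\le1/8$, then $x/\lambda^3\in B$.*

*(b) If $\lambda^3x\in B$, then $\omega_B(x)\le16$.*

**Proof.** Let $I=\{i:M(i)\ge1,\ M(i-1)<m\}$. Along $I$ the numbers $M(i)$ are below $m/\lambda$ and decrease by a factor of at least $\lambda$ per step. So $|I|\le H:=\lceil\log_2m\rceil$. Put $K=2H$. As $m$ is large, $\sqrt m\ge16K$.

Round the entries of $x$ down to powers of $\lambda$, which preserves their weights. In each use of Lemma 17 below, the entries are within a factor $2\gamma^2m\le m^4$ of one another.

**(a)** It suffices to show $x/\lambda^2\in B$ for the rounded vector. Its entries of weight zero, divided by $\lambda$, form a vector in $B$. The other entries have indices in $I$. Split them into a *coarse* part, where $M(i)\le\sqrt m$, and a *fine* part. We show that each part, divided by $2\gamma^2$, lies in $B$. Convexity then finishes the proof, because $\lambda+4\gamma^2\le\lambda^2$.

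Let $x$ now denote one part, with $a_i$ entries equal to $\lambda^i$, and suppose $x/(2\gamma^2)\notin B$. Only indices with $a_i>0$ are considered. Take $r=1$ for the coarse part and $r=K$ for the fine part. Put

$$a_i'=\lceil a_i/r\rceil,\qquad n_i=\lfloor M(i)/r\rfloor,\qquad v=\bigoplus_i[\lambda^i]_{a_i'}.$$

Then $\sum_ia_i'/n_i\le1/2$. This is immediate for the coarse part. For the fine part,

$$\sum_i\frac{a_i'}{n_i}\le\sum_i\frac{2(a_i+K)}{M(i)}\le\frac14+\frac{4K}{\sqrt m}\le\frac12.$$

Take $k_i=\lceil Ka_i'/n_i\rceil$ copies of the pair $\big([\lambda^i]_{n_i},\ v/(2\gamma^2)\big)$. There are at most $K/2+H=K$ pairs. Each has total length at most $2\max_in_i\le m/K$, so the length conditions of Lemma 17 hold. Also, $r$ copies of the first vector lie in $B$, while $r$ copies of the second do not.

The concatenation of the first vectors dominates $v^{\oplus K}$. Lemma 17 therefore gives

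$$\Phi(v^{\oplus K}/\gamma)\le\Phi\big(v^{\oplus K}/(2\gamma)\big).$$

The vector on the right dominates $x/(2\gamma^2)$, so its value exceeds $\Phi(0)$. This contradicts Lemma 7(2).

**(b)** Discard the entries of weight zero. If $a_i>0$ entries equal $\lambda^i$, then $i\in I$ and $a_i\le M(i+3)$. This time call $i$ coarse if $M(i+1)\le\sqrt m$, and fine otherwise. It suffices to show that each part has weight below $8$.

Let $x$ denote one part, and suppose $\sum_ia_i/M(i)\ge8$. Again take $r=1$ for the coarse part and $r=K$ for the fine part. Put

$$n_i=\lfloor M(i+1)/r\rfloor+1\le2M(i+1)/r,\qquad v_i=[\lambda^{i+1}]_{n_i}.$$

Then $v_i^{\oplus r}\notin B$.

*Coarse part.* We have $\sum_i\lfloor Ka_i/n_i\rfloor\ge4K-H\ge K$. So $\lambda x^{\oplus K}$ contains $K$ disjoint blocks, each equal to some $v_i$. Form the $K$ corresponding pairs $(\lambda^3x,v_i)$. Their total length is at most $4K\sqrt m\le m$. Lemma 17 gives

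$$\Phi(\lambda^3x^{\oplus K}/\gamma)\le\Phi(\gamma\lambda x^{\oplus K}).$$

The vector on the right dominates some $v_i\notin B$, and $\lambda^3/\gamma>\gamma\lambda$. This contradicts Lemma 7(2).

*Fine part.* Among the indices of $x$, let $j$ minimize $M(j)/M(j+1)$, and call this ratio $Q$. Put

$$b=\lfloor M(j+1)/K\rfloor,\qquad k=\lfloor M(j)/b\rfloor+1\le3KQ.$$

By the choice of $j$,

$$\sum_i\lfloor a_i/n_i\rfloor\ge\frac{KQ}2\sum_i\frac{a_i}{M(i)}-H\ge3KQ.$$

So $\lambda x$ contains $k$ disjoint blocks, each equal to some $v_i$. Form the $k$ corresponding pairs $([\lambda^{j+1}]_b,v_i)$. Note that $K$ copies of $[\lambda^{j+1}]_b$ lie in $B$. The length conditions hold because $K(b+n_i)\le3m/\lambda$ and $kb+|x|\le4m/\lambda$.

Since $\gamma\lambda x\in B$, Lemma 17 gives $[\lambda^{j+1}/\gamma]_{kb}\in B$. Hence $M(j)\ge kb>M(j)$, a contradiction. ◀

### 6.3 All Sublevel Sets

The weights in Lemma 18 depend on $B$. We now replace them by one sequence. Say that $B$ *resolves* an integer interval $[i,j]$ if $M_B(i-1)<m$ and $M_B(j+1)\ge1$.

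▶ **Lemma 19.** *If $B'$ resolves $[i,j]$, where $i\le j$, then every sublevel set $B$ satisfies*

$$\frac{\bar M_B(i)}{\bar M_B(j)}\le\frac{M_{B'}(i-1)}{M_{B'}(j+1)}.$$

**Proof.** Let $\rho\ge\lambda^2$ be the right side, and suppose the left side is larger. Put

$$a=\lfloor\rho/4\rfloor>\rho/8,\qquad r=M_B(j)+1,\qquad k=M_{B'}(j+1).$$

Then $r(a+1)\le\rho\bar M_B(j)<M_B(i)\le m$ and $k(a+1)\le k\rho<m$. Moreover, $[\lambda^i]_{ra}\in B$ and $[\lambda^j]_r\notin B$.

Apply Lemma 17 to $k$ copies of $([\lambda^i]_a,[\lambda^j]_1)$. Since $[\gamma\lambda^j]_k\in B'$, we get $[\lambda^i/\gamma]_{ka}\in B'$. As $\lambda\ge8\gamma$, (4) gives $M_{B'}(i-1)\ge\min(m,8ka)$. But both $m$ and $8ka$ exceed $k\rho=M_{B'}(i-1)$. ◀

▶ **Lemma 20.** *There are positive numbers $(\nu_i)_{i\in\mathbb Z}$ with $\nu_{i+1}\ge\lambda\nu_i$ and the following property. For every sublevel set $B$ and all $i,j$ with $M_B(j)<m$,*

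$$\nu_{i-2}\,M_B(i)\le\nu_{j+1}\,\bar M_B(j).$$

**Proof.** Build a directed graph on $\mathbb Z$. For $i<j$ and each $B'$ resolving $[i,j]$, add an arc from $i$ to $j$ of length $\ln\big(M_{B'}(i-1)/M_{B'}(j+1)\big)$. Only finitely many lengths occur. Also add every arc $(i,i+1)$ with length $\ln(\lambda m)$.

Every arc has length at least $\ln\lambda$. By Lemma 19, an arc $(i,j)$ has length at least $\ln(\bar M_B(i)/\bar M_B(j))$ for every $B$. The same bound then holds for every path from $i$ to $j$.

Fix a starting point $i_0$, and let $g(j)$ be the distance from $i_0$ to $j$. We claim the following, whenever all arguments of $g$ are at least $i_0$:

$$\ln\lambda\le g(j)-g(j-1)\le\ln(\lambda m),\tag{5}$$

$$g(j)-g(i)\le\ln\frac{M_B(i-1)}{M_B(j+1)}\quad\text{if }i<j\text{ and }B\text{ resolves }[i,j],\tag{6}$$

$$g(j)-g(i-2)\ge\ln\frac{\bar M_B(i)}{\bar M_B(j)}\quad\text{for all }i\le j\text{ and all }B.\tag{7}$$

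The upper bounds in (5) and (6) come from single arcs. For the lower bound in (5), consider the last arc $(h,j)$ of a shortest path. If $h=j-1$, delete it. Otherwise replace it by the arc $(h,j-1)$ defined by the same sublevel set. Either change saves at least $\ln\lambda$.

For (7), take a shortest path to $j$, and let $(h,h')$ be its arc with $h<i\le h'$. If $h\ge i-2$, then $g(h)\ge g(i-2)$, and the part of the path after $h$ has the required length. Otherwise the arc comes from some $B'$, and its length splits as

$$\ln\frac{M_{B'}(h-1)}{M_{B'}(i-1)}+\ln\frac{M_{B'}(i-1)}{M_{B'}(h'+1)}.$$

The first term is at least $g(i-2)-g(h)$ by (6). The second is at least $\ln(\bar M_B(i)/\bar M_B(h'))$ by Lemma 19. The part of the path after $h'$ has length at least $\ln(\bar M_B(h')/\bar M_B(j))$. Adding these bounds proves (7).

Now subtract $g(0)$ and let $i_0\to-\infty$. By (5), a subsequence converges pointwise. Its limit satisfies (5)–(7) on all of $\mathbb Z$. Put $\nu_i=e^{g(i)}$.

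It remains to check the stated inequality, and we may assume $M_B(i)\ge1$. For $i\le j$ it follows from (7). For $j<i\le j+2$ it follows from the monotonicity of $\nu$ and $M_B$. For $i>j+2$, the set $B$ resolves $[j+1,i-1]$, and it follows from (6). ◀

**Proof of Theorem 15(1).** Let $\nu(t)=\nu_i$ for $t\in[\lambda^i,\lambda^{i+1})$. Put $\nu(0)=0$ and $\nu(x)=\sum_w\nu(x_w)$. Note that $\nu(x/\lambda)\le\nu(x)/\lambda$.

Fix a sublevel set $B\ne\{0\}$, and let $\tau=\sup_i\nu_{i-2}M_B(i)$. By Lemma 20, $0<\tau<\infty$, and $\tau\le\nu_{j+1}\bar M_B(j)$ whenever $M_B(j)<m$. The definition of $\omega_B$ now gives

$$\nu(t/\lambda^3)\le\tau\big(\omega_B(t)+1/m\big)\quad\text{for all }t,$$

$$\omega_B(t)\le\nu(\lambda t)/\tau\quad\text{whenever }\nu(\lambda t)<\tau.$$

If $z\in B$, the first inequality and Lemma 18(b) give $\nu(z/\lambda^6)\le17\tau$. If $\nu(x)\le\tau/8$, the second gives $\omega_B(x/\lambda)\le1/8$, and Lemma 18(a) applies. Consequently,

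$$z\in B\ \Longrightarrow\ \nu(z/\lambda^8)\le\tau/8,\qquad\qquad\nu(x)\le\tau/8\ \Longrightarrow\ x/\lambda^4\in B.\tag{8}$$

Let $f(0)=0$, and let $f$ have slope $\nu_i/\lambda^i$ on $[\lambda^i,\lambda^{i+1})$. The slopes are non-decreasing, so $f$ is convex. Also $\nu(t/\lambda)\le f(t)\le\nu(\lambda t)$.

Suppose $F(x)\le F(z)$. If $z=0$, then $x=0$. Otherwise, apply (8) with $B=\{\Phi\le\Phi(\lambda^9z)\}$. We get

$$\nu(x/\lambda)\le F(x)\le F(z)\le\nu(\lambda z)\le\tau/8,$$

and hence $\Phi(x/\lambda^5)\le\Phi(\lambda^9z)$. Thus $t\mapsto f(\lambda^5t)$ shows that $\Phi$ is $\lambda^{14}$-additive. ◀

### 6.4 Norms

**Proof of Theorem 15(2).** Let $\varphi(k)=\Phi([1]_k)$, normalized so that $\varphi(1)=1$. For $k\le k'$, majorization gives $\varphi(k)\le\varphi(k')\le(k'/k)\varphi(k)$.

Let $a,b$ be positive integers with $2ab\le m$. Apply Lemma 17 with $r=1$ to $b$ copies of $([1]_a,[2\varphi(a)]_1)$, and then to $b$ copies of $([\varphi(a)/2]_1,[1]_a)$. This shows that $\varphi(ab)$ and $\varphi(a)\varphi(b)$ are within a factor $2\gamma^2$ of each other.

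We next use a stability argument in the style of Hyers [14]. Let $\theta=\ln\varphi(m)/\ln m\in[0,1]$, and define $\psi(t)=\ln\varphi(\lfloor e^t\rfloor)-\theta t$ on $[0,\ln m]$. For $s\ge t\ge0$ with $s+t\le\ln m$, take $a=\max(1,\lfloor e^s/2\rfloor)$ and $b=\lfloor e^t\rfloor$. Rounding changes $\varphi$ only by constant factors, so

$$|\psi(s+t)-\psi(s)-\psi(t)|\le\delta:=2\ln\gamma+O(1).$$

Let $\Delta=\sup|\psi|$. For $t\le\frac12\ln m$, taking $s=t$ gives $|\psi(t)|\le(\Delta+\delta)/2$. For larger $t$, the identity $\psi(\ln m)=0$ gives $|\psi(t)|\le|\psi(\ln m-t)|+\delta$. Hence $\Delta\le3\delta$. With $A=e^{3\delta}=O(\alpha^6)$,

$$k^\theta/A\le\varphi(k)\le Ak^\theta\qquad(1\le k\le m).$$

If $\theta=0$, then $\varphi(m)=1$ and $\Phi$ is the maximum norm. Otherwise put $p=1/\theta$, and let $B$ be the unit ball of $\Phi$ in the non-negative orthant. The bounds on $\varphi$ give

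$$\min\big(m,\lfloor(A\lambda^i)^{-p}\rfloor\big)\le M_B(i)\le(A/\lambda^i)^p.$$

It follows that $\omega_B(t)\le2(At)^p$ when $At\le1$, and that $(t/(A\lambda^2))^p\le\omega_B(t)+1/m$ for all $t$. Lemma 18 now yields

$$\|x\|_p\le\frac1{16A}\ \Longrightarrow\ \Phi(x)\le\lambda^3,\qquad\qquad\Phi(x)\le\lambda^{-3}\ \Longrightarrow\ \|x\|_p\le17A\lambda^2.$$

After scaling, the two norms are within a factor $O(A^2\lambda^8)=O(\alpha^{20})$. ◀

For a specific objective, a direct use of Lemma 17 can give the exact order of the best ratio.

▶ **Corollary 21.** *An algorithm as in Theorem 15 for $\Phi=\mathrm{Top}_k$ has $\alpha=\Omega(\sqrt{\min(k,m/k)})$. For $k=\lceil\sqrt m\rceil$, Algorithm 1 achieves a matching ratio $O(m^{1/4})$.*

**Proof.** Let $a=\lfloor\min(k,m/k)/2\rfloor$. We may assume $a\ge1$. Apply Lemma 17 with $r=1$ to $k$ copies of $([1]_1,[2/a]_a)$. It gives $k/\gamma\le2\gamma k/a$, so $\gamma\ge\sqrt{a/2}$.

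For $k\ge\sqrt m$, every entry outside the $k$ largest is at most $\mathrm{Top}_k(x)/k$. Hence

$$\|x\|_2/\sqrt2\le\mathrm{Top}_k(x)\le\sqrt k\,\|x\|_2.$$

So $\mathrm{Top}_k$ is $\sqrt{2k}$-additive, and Theorem 8 applies. ◀

**Proof of Corollary 4.** If one constant $\beta$ works for all $m$, apply Theorem 8. Otherwise, by Lemma 7(4), each constant $\beta$ fails for infinitely many $m$. Theorem 15 gives the lower bound for these $m$, for all $D\ge4$ and $n\ge mD$. Theorem 13 gives the upper bound. ◀
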